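\documentclass[authoryear,11pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\PR}{\operatorname{PRIAL}}
\newcommand{\T}{\top}
\newcommand{\hS}{\hat\Sigma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newproof{proof}{\bf Proof}

\begin{document}

\begin{frontmatter}
\title{Limits of improvement in covariance matrix estimation under Stein loss with a bounded condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Gaussian covariance matrix of known rank $r\ge3$ is estimated from $n\ge3$ observations under the Stein type loss for estimators of rank $\min(n,r)$. Among all estimators that are nowhere worse than the best multiple of the sample covariance matrix, we seek the largest relative risk reduction that can be guaranteed when the condition number is at most $\kappa$. We find it up to absolute constants for all $n$, $r$ and $\kappa>1$. For fixed $\kappa$, it tends to $4\kappa/(1+\kappa)^2$ when $n\to\infty$ and $n/r\to0$, and it is equivalent to $(1+4\pi^2/\ln^2\kappa)\,r/(3n)$ when $r\to\infty$ and $r/n\to0$. The first limit is attained by an explicit estimator that does not depend on $\kappa$. In that regime, the relative gains of the known Haff type and Stein type estimators tend to zero.
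\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec.intro}

Consider a $p\times n$ data matrix
\begin{align}\label{model}
X=BZ,
\end{align}
where the $r\times n$ matrix $Z$ has independent standard normal entries and the unknown $p\times r$ matrix $B$ has known rank $r\le p$. The parameter of interest is $\Sigma=BB^\T$. We put
\[
S=XX^\T,\qquad q=\min(n,r),\qquad m=\max(n,r),
\]
and assume throughout that $q\ge3$. An estimator is any measurable function of $X$ whose values are positive semi--definite matrices of rank $q$. It is judged by the loss of \cite{Tsu},
\begin{align}\label{loss}
L(\hS,\Sigma)=\sum_{i=1}^q\phi\big(\lambda_i(\Sigma^+\hS)\big),\qquad \phi(t)=t-1-\ln t .
\end{align}
Here $\Sigma^+$ is the Moore--Penrose inverse, $\lambda_i$ is the $i$th largest eigenvalue and $\phi(0)=\infty$. The risk is denoted by $R(\hS,\Sigma)$.

The best multiple of $S$ is $S/m$, which has a constant risk $R_o$. Write $S=H\diag(l_1,\dots,l_q)H^\T$ with $H^\T H=I_q$ and $l_1>\dots>l_q>0$. Improvements on $S/m$ are usually sought in the orthogonally invariant class
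\begin{align}\label{class}
\hS_\psi=\frac1m\,H\diag\big(l_1(1+\psi_1),\dots,l_q(1+\psi_q)\big)H^\T ,
\end{align}
where $\psi$ depends on $l_1,\dots,l_q$. \cite{Tsu} treated the Stein type choice $1+\psi_i=m/(m+q+1-2i)$ of \cite{DS}. Building on \cite{Haff}, \cite{HL} proved that the Haff type choice
\begin{align}\label{haff}
\psi_i=\frac{b\,l_i^{-\alpha}}{\sum_j l_j^{-\alpha}},\qquad \alpha\ge1,\qquad 0<b\le \frac{2(q-1)}{m-q+1},
\end{align}
improves on $S/m$. Their result covers the five orderings of $n$, $r$ and $p$ at once, and it involves these numbers only through $q$ and $m$.

We ask how large the improvement can be made, by any estimator. We measure it by the criterion of their numerical study, written as a fraction:
\[
\PR(\hS,\Sigma)=1-R(\hS,\Sigma)/R_o .
\]
Let $\mathcal D$ be the set of all estimators such that $R(\hS,\Sigma)\le R_o$ for every $\Sigma$ of rank $r$. Let $\mathcal P_\kappa$ be the set of $\Sigma$ of rank $r$ with $\lambda_1(\Sigma)\le\kappa\lambda_r(\Sigma)$. The largest improvement that can be guaranteed on $\mathcal P_\kappa$ is
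\begin{align}\label{Pi}
\Pi_\kappa=\sup_{\hS\in\mathcal D}\ \inf_{\Sigma\in\mathcal P_\kappa}\PR(\hS,\Sigma).
\end{align}
We determine $\Pi_\kappa$ up to absolute constants in all five cases. It is far from symmetric in $n$ and $r$. For fixed $\kappa>1$, as $q\to\infty$ and $q/m\to0$, we obtain the exact constants.
\begin{enumerate}[$(a)$]
\item If $n<r$, then $\Pi_\kappa\to4\kappa/(1+\kappa)^2$.
\item If $r\le n$, then $\Pi_\kappa\sim(1+4\pi^2/\ln^2\kappa)\,r/(3n)$.
\end{enumerate}
In regime $(a)$ we also solve the problem at each $\Sigma\in\mathcal P_\kappa$. The best PRIAL of an orthogonally invariant estimator with bounded risk is $\rho(\Sigma)+o(1)$, where
\[
\rho(\Sigma)=\frac{(\tr\Sigma)^2}{r\,\tr\Sigma^2}.
\]
A single explicit member of $\mathcal D$ attains it. By contrast, the PRIAL in this regime is $O((nr)^{-1/2})$ for all the estimators \eqref{haff}, and $O((n/r)^{1/2})$ for the Stein type estimator.

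For $r=p\le n$ and unrestricted $\Sigma$, the minimax risk is that of \cite{JS}; see \cite{TK} for least favourable priors. It corresponds to the factor $r/(3n)$ in $(b)$. Asymptotically optimal eigenvalue shrinkage under the full rank Stein loss was obtained by \cite{LW18} when $p/n$ has a finite positive limit. \cite{DF} allow $p/n\to0$ and $p/n\to\infty$, for finite rank perturbations of the identity and for norm losses. We know of no earlier evaluation of \eqref{Pi}. The methods that we borrow are credited where they are used.

Section \ref{sec.main} contains the statements and the proofs. Section \ref{sec.num} evaluates the limits and compares them with the gains of the earlier estimators.

\section{Main results}\label{sec.main}

We write $C$ for absolute positive constants, which may change from line to line, and $C_\kappa$, $C_\delta$ for constants depending only on the subscript. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For $x\in\mathbb R^q$ with distinct coordinates, put
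\[
h_i(x)=\sum_{j\ne i}\coth\frac{x_i-x_j}2,\qquad Q=\sum_{i=1}^q(q+1-2i)^2=\frac{q(q^2-1)}3 .
\]
We start from the following known formulas.

\begin{proposition}[\cite{Tsu}]\label{prop.tsu}
We have $R_o=\sum_{i=1}^q(\ln m-E\ln\chi^2_{m-i+1})$, and the Stein type estimator has risk at most $R_o+\sum_{i=1}^q\ln\{1+(q+1-2i)/m\}$. Moreover, let $\psi$ be a bounded Lipschitz function of $x=(\ln l_1,\dots,\ln l_q)$, with each $1+\psi_i$ bounded below by a positive constant. Then $R(\hS_\psi,\Sigma)-R_o=E\,D(\psi)$, where
\begin{align}\label{sure}
D(\psi)=\sum_{i=1}^q\phi(1+\psi_i)+\frac1m\big(2\dv\psi+h\cdot\psi\big).
\end{align}
\end{proposition}
These are equations (2.6) and (2.16), Proposition 2.3 and Lemma 2.4 in the arXiv version of that paper. To obtain the form \eqref{sure}, put $\varphi_i=1+\psi_i$ and use
\[
2\,\frac{l_i\varphi_i-l_j\varphi_j}{l_i-l_j}=\varphi_i+\varphi_j+(\psi_i-\psi_j)\coth\frac{x_i-x_j}2 .
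\]

Our main result is the following.

\begin{theorem}\label{thm}
Let $\kappa>1$ and $q\ge3$, and let $p\ge r$ be arbitrary.
\begin{enumerate}[$(a)$]
\item If $\kappa$ is fixed, $n\to\infty$ and $n/r\to0$, then
\[
\Pi_\kappa\to\frac{4\kappa}{(1+\kappa)^2}.
\]
\item If $\kappa$ is fixed, $r\to\infty$ and $r/n\to0$, then
\[
\Pi_\kappa\sim\frac r{3n}\Big(1+\frac{4\pi^2}{\ln^2\kappa}\Big).
\]
This remains true if the supremum in \eqref{Pi} is taken over all estimators.
\item For all $n$, $r$ and $\kappa$, we have $\Pi^*/C\le\Pi_\kappa\le C\,\Pi^*$, where
\[
\Pi^*=\frac nr+\frac1\kappa\quad\text{if } n<r,\qquad
\Pi^*=\min\Big\{1,\frac rn\Big(1+\frac1{\ln^2\kappa}\Big)\Big\}\quad\text{if } r\le n .
\]
\end{enumerate}
\end{theorem}
The proof is completed in Section \ref{sec.proof}.

\subsection{A bound on Bayes risks}

Let $W$ be a $q\times q$ standard Wishart matrix with $m$ degrees of freedom. We use two published tail bounds. First, for $t>0$, all the eigenvalues of $W^{1/2}$ lie within $\sqrt q+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem II.13]{DSz}. Secondly, $\|W^{-1/2}\|$ exceeds $te\sqrt m/(m-q+1)$ with probability at most $t^{-(m-q+1)}$ (\citealp{CD}; see \citealp[Proposition A.3]{HMT}). Integrating these bounds gives
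\begin{align}\label{mom}
E\|W/m-I\|^8\le C(q/m)^4\qquad\text{and, if } m\ge20q,\qquad E\|mW^{-1}\|^8\le C .
\end{align}

\begin{lemma}\label{lem.bayes}
Let $m\ge20q$. Then
\begin{align}\label{Ro}
R_o=\frac{q(q+1)}{2m}\big\{1+O(\sqrt{q/m})\big\}.
\end{align}
Let $\Sigma$ be drawn from a prior. Suppose that $L(\hS,\Sigma)=\tr(F\tilde W)-\ln|F\tilde W|-q$, where $F$ is a positive definite function of $X$ and $\tilde W$ is a symmetric matrix whose eigenvalues are distributed as those of $W$. Put $M=E(\tilde W\mid X)/m$. Then, for $\delta\ge0$,
\begin{align}\label{bayes}
R_o-E\,L(\hS,\Sigma)\le\frac{1+\delta}2\,E\|M-I\|_F^2+e_\delta ,
\end{align}
where $e_0\le Cq(q/m)^{3/2}$. If $\delta>0$ and $q/m$ is small enough in terms of $\delta$, then $e_\delta\le C_\delta/m^2$.
\end{lemma}

\begin{proof}
We have $R_o=E\tr\phi(W/m)$, $E\|W/m-I\|_F^2=q(q+1)/m$ and
\begin{align}\label{taylor}
|\phi(t)-(t-1)^2/2|\le|t-1|^3\max(1,1/t).
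\end{align}
Hence \eqref{Ro} follows from \eqref{mom}.

Given $X$, the expected loss is smallest at $F=(mM)^{-1}$. Since $E\tr M=q$ and $R_o=-E\ln|W/m|$, it follows that
\[
R_o-E\,L(\hS,\Sigma)\le-E\ln|M|=E\tr\phi(M).
\]
Let $g_\delta$ be the positive part of $\phi(t)-(1+\delta)(t-1)^2/2$. This difference is convex and decreasing on $(0,1/(1+\delta)]$ and non--positive beyond that interval. So $g_\delta$ is convex, and so is $\tr g_\delta(\cdot)$ on positive definite matrices. Jensen's inequality gives \eqref{bayes} with $e_\delta=E\tr g_\delta(W/m)$.

The bound on $e_0$ follows from \eqref{mom} and \eqref{taylor}. For $\delta>0$, use $g_\delta(t)\le t^{-1}1\{t<1/(1+\delta)\}$. By the Cauchy--Schwarz inequality,
\[
e_\delta\le Cq\,P\{\lambda_q(W/m)<1/(1+\delta)\}^{1/2},
\]
and this probability is exponentially small in $m$ when $q/m$ is small. \qed
\end{proof}

\subsection{An improved estimator for the five cases}

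Define
\[
s_i=\frac{q\,l_i}{\sum_jl_j},\qquad t_i=s_i-1,\qquad u=\sum_{i=1}^qt_i^2,\qquad c=\frac{q(q-2)}{(\sqrt m+\sqrt q)^2},
\]
and let $\hS_*$ be the estimator \eqref{class} with
\begin{align}\label{star}
\psi_i=-\frac{\gamma\,t_i}{1+\gamma\max(t_i,0)},\qquad \gamma=\min(1,c/u).
\end{align}
The quantity $u$ is the sphericity statistic of \cite{John}, and $\gamma$ is a truncated James--Stein factor. To first order in the $t_i$, \eqref{star} is a linear shrinkage rule in the spirit of \cite{EM} and \cite{LW04}. Its denominator is chosen to give the following finite sample inequality.

\begin{proposition}\label{prop.star}
For all $n$, $r$, $p$ with $q\ge3$, and every $\Sigma$ of rank $r$,
\begin{align}\label{gain}
R(\hS_*,\Sigma)\le R_o-\frac c2\,E\gamma<R_o .
\end{align}
If $n<r$, then for every $\Sigma$ of rank $r$,
\begin{align}\label{gain2}
\PR(\hS_*,\Sigma)\ge\Big(1-C\sqrt{n/r}-C/\sqrt n\Big)\rho(\Sigma).
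\end{align}
\end{proposition}

\begin{proof}
The function $\psi$ is Lipschitz in $x$ and $1/q\le1+\psi_i\le2$, so \eqref{sure} applies. Write $z^+=\max(z,0)$, $z_i=\gamma t_i$ and $\psi_i=-f(z_i)$, where $f(z)=z/(1+z^+)$. Note that $\gamma^2u\le\gamma u\le c$ and
\[
1-2z^+\le f'(z)=(1+z^+)^{-2}\le1 .
\]
We bound the three terms of \eqref{sure} in turn.

First, for $z\ge0$, both $\phi(1+z)$ and $\phi(1/(1+z))$ are at most $z^2/2$. Hence
\begin{align}\label{t1}
\sum_i\phi(1+\psi_i)\le\gamma^2u/2\le\gamma c/2 .
\end{align}

Secondly, since $z^+$ is convex, the mean of $f'$ over $[z_j,z_i]$ is at least $1-z_i^+-z_j^+$. Therefore
\begin{align}
h\cdot\psi&=-\gamma\sum_{i<j}(s_i+s_j)\frac{f(z_i)-f(z_j)}{z_i-z_j}\nonumber\\
&\le-\gamma\Big[q(q-1)-\sum_iz_i^+\{2(q-1)+(q-2)t_i\}\Big]\nonumber\\
&\le-\gamma\big[q(q-1)-(q-1)\sqrt{qc}-(q-2)c\big].\label{t2}
\end{align}
The last step uses $2\sum_iz_i^+=\gamma\sum_i|t_i|\le\sqrt{qc}$ and $\sum_iz_i^+t_i\le\gamma u\le c$.

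Thirdly, $\partial s_i/\partial x_i=s_i(1-s_i/q)$ and $\partial u/\partial x_i=2s_i(t_i-u/q)$. If $u<c$, it follows that $\dv\psi\le0$. If $u>c$, put $w_i=qt_i^2/\{(q-1)u\}$. Then $\sum_iw_i\le2$, and $w_i\le1$ because $\sum_it_i=0$. Thus $2t_i^2/u\le w_i+(q-2)/q$, and
\[
-\frac{\partial z_i}{\partial x_i}=\gamma s_i\Big(\frac{2t_i^2}u-\frac{q-2}q-\frac{s_i}q\Big)\le\gamma s_i\Big(w_i-\frac{s_i}q\Big)\le\frac{\gamma qw_i^2}4 .
\]
In both cases,
\begin{align}\label{t3}
2\dv\psi\le\gamma q .
\end{align}

Put $N=q(q-2)$ and $y=\sqrt{mq}\ge q$, so that $N=c(m+q+2y)$. Since $(q-1)^2=N+1$ and $q\le N$,
\[
(q-1)\sqrt{qc}=c(y+q)\sqrt{1+1/N}\le c\Big(y+q+\frac{y-q}{2N}+\frac qN\Big)\le c(2y+1).
\]
Combining this with \eqref{t1}, \eqref{t2} and \eqref{t3} gives
\[
mD(\psi)\le\gamma\{mc/2-N+c(2y+q-1)\}\le-\gamma mc/2,
\]
which proves \eqref{gain}.

Finally, let $n<r$. Let $\Lambda$ be the diagonal matrix of the positive eigenvalues of $\Sigma$, and put $\tau_j=\tr\Lambda^j$. The $l_i$ are distributed as the eigenvalues of $G=Z^\T\Lambda Z$. The variables
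\[
Y_1=\frac{\|G-\tau_1I\|_F^2}{n(n+1)\tau_2},\qquad Y_2=\frac{\tr G}{n\tau_1}
\]
have mean one, and ${\rm Var}\,Y_2\le2/n$. The entries of $G-\tau_1I$ are centred Gaussian quadratic forms with variance at most $2\tau_2$, so their fourth moments are at most $C\tau_2^2$. Entries with disjoint index sets are independent. Hence ${\rm Var}\,Y_1\le C/n$.

We have $u\le n(n+1)Y_1/\{r\rho(\Sigma)Y_2^2\}$. Put
\[
\eta=\frac{cr}{n(n+1)}=\frac{n-2}{n+1}\Big(1+\sqrt{n/r}\Big)^{-2}.
\]
Since $\eta\rho(\Sigma)\le1$,
\begin{align}\label{gam}
\gamma\ge\eta\rho(\Sigma)\min(1,Y_2^2/Y_1)\ge\eta\rho(\Sigma)\big(1-|Y_1-1|-2|Y_2-1|\big).
\end{align}
Thus $E\gamma\ge\eta\rho(\Sigma)(1-C/\sqrt n)$. For small $n/r$, \eqref{gain2} now follows from \eqref{gain} and \eqref{Ro}. Otherwise its right-hand side is negative for a suitable $C$. \qed
\end{proof}

\subsection{A lower bound on the risk when $n<r$}

Say that an estimator has bounded risk if $R(\hS,\Sigma)$ is bounded over all $\Sigma$ of rank $r$. Every member of $\mathcal D$ has this property.

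\begin{proposition}\label{prop.low}
Let $n<r$ and $\Sigma\in\mathcal P_\kappa$, and let $dO$ be the Haar probability measure on the orthogonal group of order $p$. Every estimator with bounded risk satisfies
\[
\int\PR(\hS,O\Sigma O^\T)\,dO\le\rho(\Sigma)+C_\kappa\sqrt{n/r}.
\]
\end{proposition}

\begin{proof}
For a positive diagonal $r\times r$ matrix $\Lambda$, consider the Bayesian model
\begin{align}\label{haar}
X=O\begin{pmatrix}\Lambda^{1/2}Z\\0\end{pmatrix},\qquad G=X^\T X=Z^\T\Lambda Z,\qquad W=Z^\T Z,
\end{align}
where $O$ is Haar distributed and independent of $Z$. Here $X=UG^{1/2}$, with $U$ uniform on the $p\times n$ semi--orthogonal matrices and independent of $Z$. The law of $G$ is equivalent to Lebesgue measure on the positive definite cone. So the law of $X$ is equivalent to Lebesgue measure, whatever $\Lambda$.

First, we show that bounded risk forces $\hS$ to have the column space of $X$. Since $\phi(t)\ge t/2-\ln2$, there is $K_0<\infty$ such that $E\tr(\Sigma^+\hS)\le K_0$ at every parameter value. Take $\Lambda=\diag(1,\dots,1,\varepsilon)$ in \eqref{haar}. Let $o$ be the $r$th column of $O$, let $z^\T$ be the last row of $Z$, and let $P_X=I-XG^{-1}X^\T$. Then
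\[
E(o^\T\hS o)\le K_0\varepsilon,\qquad 1-|P_Xo|^2=\varepsilon z^\T G^{-1}z .
\]
The last quantity lies in $[0,1]$ and tends to zero almost surely as $\varepsilon\to0$, because $r-1\ge n$. Given $(X,Z)$, the vector $o-P_Xo$ is fixed and $P_Xo$ is uniform on a sphere in the range of $P_X$. Hence
\[
E(o^\T\hS o\mid X,Z)\ge|P_Xo|^2\tr(P_X\hS)/(p-n),
\]
and therefore
\[
E\min\{1,\tr(P_X\hS)\}\le(p-n)K_0\varepsilon+E(1-|P_Xo|^2)\longrightarrow0 .
\]
Now $G=G_0+\varepsilon zz^\T$, where $G_0$ is standard Wishart with $r-1$ degrees of freedom and is independent of $z$. By continuity of translations in $L^1$, the law of $G$ tends to that of $G_0$ in total variation. Consequently $\tr(P_X\hS)=0$ almost surely under the law of $UG_0^{1/2}$, that is, for Lebesgue almost every $X$.

Take now for $\Lambda$ the matrix of positive eigenvalues of the given $\Sigma$. We have shown that $\hS=XFX^\T$ almost surely, with $F=F(X)$ positive definite. The loss is then $\tr(FW)-\ln|FW|-n$. Since the PRIAL never exceeds one, we may assume that $n/r$ is small. Lemma \ref{lem.bayes} applies with
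\begin{align}\label{M}
M=E(W\mid G)/r .
\end{align}

Secondly, we derive an identity for this conditional expectation. Let $A$ be a diagonal $r\times r$ matrix and put $K=G^{-1}Z^\T\Lambda AZ$. We claim that
\begin{align}\label{ident}
E\big[Z^\T AZ-(\tr A)I\mid G\big]=E\big[\{W-(r-n)I\}K-(\tr K)I\mid G\big].
\end{align}
For a fixed $n\times n$ matrix $J$, consider the vector field $\xi(Z)=(AZ-ZK)J$. It satisfies $Z^\T\Lambda\xi=0$, so the derivative of $G$ along $\xi$ vanishes. For smooth $\zeta$ with compact support in the positive definite cone, Gaussian integration by parts then gives
\begin{align}\label{ibp}
E\big[\zeta(G)\{\tr(Z^\T\xi)-\dv\xi\}\big]=0 .
\end{align}
We have $\dv(AZJ)=\tr A\tr J$. Let $I_{kj}$ be the matrix whose only non--zero entry is a one in position $(k,j)$. The operator $\sum_iZ_{ik}\,\partial/\partial Z_{ij}$ differentiates in the direction $ZI_{kj}$. Since $K(Zg)=g^{-1}K(Z)g$ for invertible $g$, this operator maps $K$ to $KI_{kj}-I_{kj}K$. Hence
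\begin{align*}
\dv(ZKJ)&=r\tr(KJ)+\sum_{k,j}\big[(KI_{kj}-I_{kj}K)J\big]_{kj}\\
&=(r-n)\tr(KJ)+\tr K\tr J .
\end{align*}
Substitution in \eqref{ibp} proves \eqref{ident}, as $J$ and $\zeta$ are arbitrary.

Finally, $M$ is unchanged if $\Lambda$ is rescaled, so assume that its diagonal entries lie in $[1,\kappa]$. Choose $A=I-(\tau_1/\tau_2)\Lambda$. Then $\tr(\Lambda A)=0$ and
\begin{align}\label{dec}
r(M-I)=\frac{\tau_1}{\tau_2}(G-\tau_1I)+E\big[Z^\T AZ-(\tr A)I\mid G\big].
\end{align}
The first term has expected squared Frobenius norm $n(n+1)r\rho(\Sigma)$. Since $G\succeq W$, the matrix inside the right-hand side of \eqref{ident} has Frobenius norm at most
\[
(\|W-rI\|+2n)\,\|W^{-1}\|\,\|Z^\T\Lambda AZ\|_F .
\]
The entries of $Z^\T\Lambda AZ$ are centred Gaussian quadratic forms with variance at most $C_\kappa r$, so $E\|Z^\T\Lambda AZ\|_F^4\le C_\kappa n^4r^2$. By H\"older's inequality and \eqref{mom}, the second term of \eqref{dec} has expected squared norm at most $C_\kappa(nr)\,r^{-2}(n^2r)=C_\kappa n^3$. Therefore
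\[
E\|M-I\|_F^2\le\frac{n(n+1)}r\Big\{\rho(\Sigma)+C_\kappa\sqrt{n/r}\Big\}.
\]
The result follows from Lemma \ref{lem.bayes} with $\delta=0$. \qed
\end{proof}

\subsection{The case $r\le n$}

Here $q=r$ and $m=n$. We follow the principle of \cite{Lev} and \cite{Bic} that second order minimax risks are governed by priors of least Fisher information. In our problem a nearly optimal prior is a circular $\beta$--ensemble for the logarithms of the eigenvalues, with $\beta$ close to one.

For $T>0$, put $\omega=\pi/T$ and $\Theta_T=\{x:x_1>\dots>x_q>x_1-T\}$. On $\Theta_T$, with $x_{ij}=x_i-x_j$, define
\[
\tilde h_i=2\omega\sum_{j\ne i}\cot(\omega x_{ij}),\qquad V=\sum_{i<j}\frac1{\sinh^2(x_{ij}/2)},\qquad \tilde V=\sum_{i<j}\frac{4\omega^2}{\sin^2(\omega x_{ij})} .
\]
Comparing the terms with $4/x_{ij}^2$ shows that $V\le\tilde V$. We need the identities
\begin{align}\label{cs}
\dv h=-V,\quad \dv\tilde h=-\tilde V,\quad |h|^2=2V+Q,\quad |\tilde h|^2=2\tilde V-4\omega^2Q,
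\end{align}
which are familiar from the many--body model of \cite{Sut}. The first two follow by differentiation. For the last two, expand the squares and use the addition formulas: for distinct $i,j,k$, the sum $a_{ij}a_{ik}+a_{ji}a_{jk}+a_{ki}a_{kj}$ equals $1$ if $a_{ij}=\coth(x_{ij}/2)$ and $-1$ if $a_{ij}=\cot(\omega x_{ij})$.

\begin{proposition}\label{prop.reg}
Fix $\kappa>1$ and $\varepsilon>0$, and let $r\to\infty$ with $r/n\to0$. Put
\[
\Delta=\frac{Q}{2m^2}\Big(1+\frac{4\pi^2}{\ln^2\kappa}\Big).
\]
Eventually, every estimator has maximum risk at least $R_o-(1+\varepsilon)\Delta$ on $\mathcal P_\kappa$, and some member of $\mathcal D$ has maximum risk at most $R_o-(1-\varepsilon)\Delta$ on $\mathcal P_\kappa$.
\end{proposition}

\begin{proof}
First, we reduce the lower bound to a Fisher information. If $\Sigma$ vanishes outside its leading $r\times r$ block, the loss depends only on the same block of $\hS$. So we may assume that $p=r$. Let $T=\ln\kappa$ and $\beta>1$. Take $\Sigma=O\diag(e^{\theta_1},\dots,e^{\theta_q})O^\T$, where $O$ is Haar distributed and $\theta$ is independent of $O$ with density
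\[
\nu(\theta)\propto\exp\Big\{-\frac12\Big(\sum_i\theta_i\Big)^2\Big\}\prod_{i<j}\sin^\beta(\omega\theta_{ij}),\qquad\theta\in\Theta_T .
\]
This prior is carried by $\mathcal P_\kappa$. The measure $|\Sigma|^{-(q+1)/2}d\Sigma$ is invariant under $\Sigma\mapsto g\Sigma g^\T$, and it is proportional to $\prod_{i<j}\sinh(\theta_{ij}/2)\,d\theta\,dO$. The density of the prior with respect to it is $\mu\propto\nu/\prod_{i<j}\sinh(\theta_{ij}/2)$. Put
\[
v=2\nabla_\theta\ln\mu=\beta\tilde h(\theta)-h(\theta)-2\Big(\sum_i\theta_i\Big)\mathbf 1,\qquad \Gamma=O\diag(v)O^\T .
\]
Because $\beta>1$, we have $E\tilde V<\infty$, and so $E|v|^2<\infty$ by \eqref{cs}. Also, $\mu$ is continuous on the positive definite cone and smooth where it is positive. It is therefore weakly differentiable.

For a fixed matrix $J$, differentiate along the flow $\Sigma\mapsto e^{tJ}\Sigma e^{tJ^\T}$. The log--likelihood has derivative $\tr\{J^\T(\Sigma^{-1}S-mI)\}$, and $\ln\mu$ has derivative $\tr(J^\T\Gamma)$. For fixed $S$, the likelihood and its derivative are bounded. The flow preserves the invariant measure, so the derivative of the product of the likelihood and $\mu$ integrates to zero. As $J$ is arbitrary,
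\[
E(\Sigma^{-1}\mid X)\,S=mI-E(\Gamma\mid X).
\]
Apply Lemma \ref{lem.bayes} with $\tilde W=S^{1/2}\Sigma^{-1}S^{1/2}$ and $F=S^{-1/2}\hS S^{-1/2}$. The symmetric matrices $M-I$ and $-E(\Gamma\mid X)/m$ are similar, so they have the same Frobenius norm. Hence
\begin{align}\label{fisher}
R_o-E\,L(\hS,\Sigma)\le\frac{1+\delta}{2m^2}\,E|v|^2+e_\delta .
\end{align}

Secondly, we compute $E|v|^2$. The fields $h$ and $\tilde h$ are orthogonal to $\mathbf 1$, and $\nu h$ and $\nu\tilde h$ vanish on the boundary of $\Theta_T$. Integration by parts gives
\[
\beta E(\tilde h\cdot h)=2EV,\qquad \beta E|\tilde h|^2=2E\tilde V .
\]
Moreover, $\sum_i\theta_i$ is standard normal. With \eqref{cs}, we obtain
\begin{align}\label{info}
E\tilde V=\frac{2\beta\omega^2Q}{\beta-1},\qquad E|v|^2=Q(1+4\beta\omega^2)+2E(\tilde V-V)+4q .
\end{align}

It remains to bound $E(\tilde V-V)$. The poles at zero cancel in each term, so
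\[
\tilde V-V\le C_\kappa\sum_{i<j}(T-\theta_{ij})^{-2}.
\]
Consider the gaps $d_i=\theta_i-\theta_{i+1}$ for $i<q$, and $d_q=T-\theta_1+\theta_q$. Their joint law is invariant under cyclic shifts, and $4\sum_id_i^{-2}\le\tilde V$. Thus $Ed_i^{-2}\le E\tilde V/(4q)$. For $1\le k<q$, there are $k$ pairs with $j-i=q-k$, and for each of them $T-\theta_{ij}$ is a sum of $k$ gaps. By convexity, $E(T-\theta_{ij})^{-2}\le k^{-2}Ed_1^{-2}$. Therefore, for fixed $\beta$,
\[
E(\tilde V-V)\le C_\kappa\frac{1+\ln q}{q}\,E\tilde V=o(Q).
\]
The lower bound follows from \eqref{fisher} and \eqref{info} on fixing $\delta>0$ and $\beta-1$ small enough.

Finally, we construct the estimator. Now fix $\ln\kappa<T_1<T_2<T$ and let $\omega=\pi/T$. Let $\chi$ be a fixed smooth function of $x_1-x_q$ with values in $[0,1]$, equal to one below $T_1$ and to zero above $T_2$. With $h_i^o=q+1-2i$, define
\begin{align}\label{trig}
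\psi=-\frac1m\big\{\chi\,(h-\tilde h)+(1-\chi)\,h^o\big\},
\end{align}
where the first term is zero if $\chi=0$. The function $\coth(t/2)-2\omega\cot(\omega t)$ is smooth on $[-T_2,T_2]$. Hence $\psi$ is Lipschitz and $\psi_i=O(q/m)$ uniformly, so \eqref{sure} eventually applies. By \eqref{taylor} and convexity of the square,
\begin{align*}
m^2D(\psi)\le{}&\chi\Big\{\tfrac12|h-\tilde h|^2-2\dv(h-\tilde h)-h\cdot(h-\tilde h)\Big\}\\
&+(1-\chi)\Big\{\tfrac12|h^o|^2-h\cdot h^o\Big\}+O(q+q^4/m).
\end{align*}
The term $O(q)$ comes from the gradient of $\chi$, which has at most two non--zero coordinates. By \eqref{cs}, the first brace equals $-Q(1+4\omega^2)/2-(\tilde V-V)$. The second is at most $-Q/2$, because $h\cdot h^o\ge\sum_{i<j}2(j-i)=Q$. Thus, uniformly in $x$,
\[
D(\psi)\le-\frac Q{2m^2}\big\{1+4\omega^2\chi-o(1)\big\}.
\]
In particular, $\hS_\psi$ eventually belongs to $\mathcal D$. On $\mathcal P_\kappa$, we have $l_1/l_q\le\kappa\lambda_1(ZZ^\T)/\lambda_q(ZZ^\T)$, so $P(\chi=1)\to1$ uniformly. It suffices to fix $T$ close enough to $\ln\kappa$. \qed
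\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{sec.proof}

\emph{Part $(a)$.} If the positive eigenvalues of $\Sigma$ lie in $[1,\kappa]$, then $\tau_2+\kappa r\le(1+\kappa)\tau_1$. The arithmetic--geometric mean inequality gives the Kantorovich type bound $\rho(\Sigma)\ge4\kappa/(1+\kappa)^2$. Equality holds in the limit when $\lfloor r/(1+\kappa)\rfloor$ of these eigenvalues equal $\kappa$ and the others equal one. Since $\mathcal P_\kappa$ is orthogonally invariant, Propositions \ref{prop.star} and \ref{prop.low} give $(a)$.

\emph{Part $(b)$.} This is Proposition \ref{prop.reg} combined with \eqref{Ro}.

\emph{Part $(c)$, upper bound.} As $\Pi_\kappa\le1$, we may assume that $\Pi^*$, and hence $q/m$, is below a small absolute constant. If $r\le n$, take $\beta=2$ and $\delta=1$ in \eqref{fisher} and \eqref{info}, which are non--asymptotic. Then $E|v|^2\le Q(1+16\pi^2/\ln^2\kappa)+4q$, and \eqref{Ro} gives the bound.

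If $n<r$, put $k=\lceil r/\kappa\rceil+20n$, which is less than $r$, and take $\Lambda=\diag(\kappa I_k,I_{r-k})$ in \eqref{haar}. Split the rows of $Z$ accordingly into $Z_1$ and $Z_2$, and put $W_j=Z_j^\T Z_j$. The field $\xi$ with blocks $-\kappa^{-1}Z_1W_1^{-1}W_2J$ and $Z_2J$ satisfies $Z^\T\Lambda\xi=0$ and
\[
\dv\xi=(r-k)\tr J-\kappa^{-1}(k-n-1)\tr(W_1^{-1}W_2J).
\]
So \eqref{ibp} yields
\[
E\big[W_2-(r-k)I\mid G\big]=\kappa^{-1}E\big[\{I-(k-n-1)W_1^{-1}\}W_2\mid G\big].
\]
By \eqref{mom}, $E\|I-(k-n-1)W_1^{-1}\|^2\le Cn/k$. Also, $W_2$ is independent of $W_1$ and $E\|W_2\|_F^2\le Cnr^2$. The right-hand side therefore has expected squared Frobenius norm at most $Cn^2r^2/(k\kappa^2)\le Cn^2k$. Since $E\|W_1-kI\|_F^2=n(n+1)k$, the matrix \eqref{M} satisfies $E\|M-I\|_F^2\le Cn^2k/r^2$. Lemma \ref{lem.bayes} with $\delta=1$ gives $\Pi_\kappa\le Ck/r\le C\,\Pi^*$.

\emph{Part $(c)$, lower bound.} We have $E\ln\chi_j^2\ge\ln j-2$ and $m(m-1)\cdots(m-q+1)\ge(m/e)^q$, so $R_o\le3q$. Together with \eqref{Ro}, this shows that $R_o\le Cq^2/m$ for all $m\ge q$. Pairing the indices $i$ and $q+1-i$ in Proposition \ref{prop.tsu} shows that the Stein type estimator gains at least $Q/(2m^2)$. Using also \eqref{gain} and $c\ge q^2/(12m)$, we get
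\begin{align}\label{two}
C\,\Pi_\kappa\ge\frac qm+\inf_{\Sigma\in\mathcal P_\kappa}E\gamma .
\end{align}

If $n<r$, the inequalities of Markov and Chebyshev give $P(Y_1\le10,\,Y_2\ge1/10)\ge1/20$. Since $\eta\ge1/16$ and $\rho(\Sigma)\ge1/\kappa$, the first inequality in \eqref{gam} yields $E\gamma\ge1/(C\kappa)$, as required.

If $r\le n$ and $\kappa>e$, the first term in \eqref{two} suffices. If $r\le n$ and $\kappa\le e$, rescale $\Sigma$ so that $\lambda_i(W)\le l_i\le\kappa\lambda_i(W)$, where $W=ZZ^\T$. Then
\[
E\sum_i(l_i-m)^2\le C(q^2m+qm^2\ln^2\kappa).
\]
The mean $\bar l$ of the $l_i$ is at least $m/2$ with probability at least $1-8/(qm)\ge1/9$, and $u\le\sum_i(l_i-m)^2/\bar l^{\,2}$. By Markov's inequality, $u\le C(q^2/m+q\ln^2\kappa)$ with probability at least $1/18$. Hence $C\,E\gamma\ge\min\{1,q/(m\ln^2\kappa)\}$, which completes the proof. \qed

\section{Numerical illustration}\label{sec.num}

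Table \ref{tab} evaluates the constants of Theorem \ref{thm}. The entries are limits computed from the formulas, and no simulation is involved. The last row is the factor by which the best guaranteed gain exceeds that of the James--Stein estimator.

\begin{table}[!htb]
\centering
\begin{tabular}{lcccc}
$\kappa$ & $2$ & $5$ & $10$ & $100$\\
\hline\hline
Regime $(a)$: limit of $\Pi_\kappa$ & $88.9\%$ & $55.6\%$ & $33.1\%$ & $3.9\%$\\
Regime $(b)$: limit of $3n\,\Pi_\kappa/r$ & $83.2$ & $16.2$ & $8.4$ & $2.9$\\
\hline
\end{tabular}
\caption{The largest guaranteed improvement in the two regimes.}
\label{tab}
\end{table}

To compare the first row with earlier estimators, let $\tilde W$ be the $q\times q$ matrix with entries $\sqrt{l_il_j}\,(H^\T\Sigma^+H)_{ij}$. Its eigenvalues are distributed as those of $W$. For any estimator \eqref{class},
\[
L(S/m,\Sigma)-L(\hS_\psi,\Sigma)=\sum_i\Big\{\ln(1+\psi_i)-\psi_i\frac{\tilde W_{ii}}m\Big\}\le\|\tilde W/m-I\|\sum_i|\psi_i| .
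\]
Let $q/m$ be small. Then $\sum_i|\psi_i|$ is at most $Cq/m$ for \eqref{haff}, whatever $\alpha$, and at most $Cq^2/m$ for the Stein type estimator. By \eqref{mom} and \eqref{Ro}, their PRIAL's are at most $C/\sqrt{qm}$ and $C\sqrt{q/m}$ respectively, at every $\Sigma$. Both tend to zero in regime $(a)$, where $\hS_*$ attains the whole first row of Table \ref{tab}.

The two structures simulated by \cite{HL} are the identity and the autoregressive matrix with entries $0.9^{|i-j|}$. Take them at full rank, with $n\to\infty$ and $n/p\to0$. The second has condition number at most $361$, and $\rho(\Sigma)\to0.19/1.81$. By Propositions \ref{prop.star} and \ref{prop.low}, the PRIAL of $\hS_*$ tends to $100\%$ for the first structure and to about $10.5\%$ for the second. No orthogonally invariant estimator with bounded risk has a larger limit.

When $n/r$ has a finite positive limit, Theorem \ref{thm} gives only the order of $\Pi_\kappa$. We have not determined the exact constant in that regime.

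\end{document}
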